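# Minimax Robust Function Reconstruction in Reproducing Kernel Banach Spaces with $L_p$ Norms

Claude

*Autonomous unpublished manuscript*

***Abstract*— A function of bounded norm is to be reconstructed from observations that are specified only up to a convex set, and the error is measured in the same norm. Barton showed that in a reproducing kernel Hilbert space the minimum-norm admissible function is minimax optimal whenever the observations do not determine the function. This paper extends that theorem, with exact errors, to spaces normed by an $L_p$ norm, $1<p<\infty$. For $p\neq2$ a splitting condition on the observations is assumed. It holds for finitely many observations in any space isometric to a nonatomic $L_p$, and for closed observation sets of measure zero in $W_0^{1,p}$ with the gradient norm, $p>d$. The minimax reconstruction is shown to be a scalar multiple of the minimum-norm function, with a scalar that depends only on $p$ and on the ratio of the minimum norm to the norm bound. For $p=2$ the scalar is one. For $p\ne2$ it is zero up to an explicit threshold, and it is less than one whenever the ratio is less than one. Among reconstructions that fit the observations, the minimum-norm function remains exactly minimax.**

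## I. Introduction

This paper concerns the worst-case recovery of a function from inexact scattered data. Fix $1<p<\infty$ and $q=p/(p-1)$. Let $\mathcal B$ be a reproducing kernel Banach space (RKBS), that is, a Banach space of real functions on a subset of $\mathbb R^d$ on which point evaluations are continuous. We assume that $\mathcal B$ is *$L_p$-normed*, meaning that

$$\|f\|=\Big(\int_\Omega|Tf|^p\,d\mu\Big)^{1/p}$$

for some linear map $T:\mathcal B\to L_p(\Omega,\mu;\mathbb R^k)$, where $|\cdot|$ is the Euclidean norm. Sobolev spaces are of this kind. So is every reproducing kernel Hilbert space (RKHS), with $p=2$.

Let $f_{\mathcal O}$ be the restriction of $f$ to a set $\mathcal O$ of observation points. Given a convex set $\mathcal C\subset\mathbb R^{\mathcal O}$ and a bound $R>0$, put

$$\mathcal D=\{f\in\mathcal B:f_{\mathcal O}\in\mathcal C\},\qquad \mathcal U=\{f\in\mathcal D:\|f\|\le R\},\tag{1}$$

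and assume that the *uncertainty set* $\mathcal U$ is not empty. A *minimax robust reconstruction* is a minimizer over $g\in\mathcal B$ of

$$\mathcal E(g)=\sup_{f\in\mathcal U}\|f-g\|.\tag{2}$$

In geometric terms, it is a Chebyshev center of $\mathcal U$.

Barton [1, Theorem 1] proved that in an RKHS whose elements are not determined by their values on $\mathcal O$, the solution is the minimum-norm element of the closure $\bar{\mathcal U}$. The case of exact data goes back to Golomb and Weinberger [2]. Later exact results in Hilbert space cover approximability models [3] and, under additional hypotheses, errors bounded in $\ell_2$ [4], [5]. Outside Hilbert space, centers have been computed in some particular settings [6]. The general guarantee there is that any element of $\mathcal U$ is optimal within a factor of two; see DeVore, Petrova and Wojtaszczyk [7, Theorem 2.2]. We know of no earlier determination of the center for $1<p<\infty$, $p\ne2$, even for finitely many exact observations in a nonatomic $L_p$ space.

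We solve the problem exactly for every convex $\mathcal C$. When $p\ne2$ we assume a splitting condition, which we verify for two standard classes of spaces. When $p=2$ nothing is added to the hypotheses of [1], so that theorem is a special case. For other exponents its conclusion separates into two statements. The minimum-norm function is the best reconstruction *that fits the observations*. The best unrestricted reconstruction is obtained by *shrinking* it, and the shrinkage rule is the same for all spaces, observation sets and sets $\mathcal C$ covered by the theorem.

Section II contains the theorems and their proofs. Section III treats computation, a closed form for $p=4$, stability and related methods. Section IV concludes.

## II. Results

We identify $f$ with $Tf$. Write $Jz=|z|^{p-2}z$, with $J0=0$, and $\langle w,f\rangle=\int w\cdot f\,d\mu$. Since $\mathcal B$ is uniformly convex, $\bar{\mathcal D}$ has a unique element $f_0$ of minimum norm. Set

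$$\tau=\|f_0\|/R\in[0,1],\qquad \mathcal N=\{h\in\mathcal B:h_{\mathcal O}=0\}.$$

Then $\bar{\mathcal D}+\mathcal N=\bar{\mathcal D}$ and $\bar{\mathcal U}=\{f\in\bar{\mathcal D}:\|f\|\le R\}$. In the last identity both sides equal $\{f_0\}$ if $\tau=1$. If $\tau<1$, it follows by moving $f$ slightly toward $f_0$.

When $f_0\neq0$, let $a=f_0/\|f_0\|$. Then $\|Ja\|_q=1$, and the first-order condition for $f_0$ gives

$$\langle Ja,f\rangle\ge\|f_0\|\quad(f\in\bar{\mathcal D}),\qquad \langle Ja,h\rangle=0\quad(h\in\mathcal N).\tag{3}$$

We say that $\mathcal N$ *splits* if the following holds. For all $u\in T\mathcal B$, $\theta\in(0,1)$, $\varepsilon>0$, and all real $\psi\in L_1(\mu)$ that vanish where $u=0$, there are a measurable set $A$ and an $h\in\mathcal N$ with

$$\|h-(1_A-\theta)u\|\le\varepsilon,\qquad\Big|\int(1_A-\theta)\psi\,d\mu\Big|\le\varepsilon.\tag{4}$$

This condition is modeled on the rich subspaces of Plichko and Popov [8].

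The solution is expressed through a problem about real random variables $\xi$. For $|\tau|\le1$ and $b\in\mathbb R$, define

$$e(\tau,b)=\sup\{\|\xi-b\|_p:\ \mathbf E\xi=\tau,\ \|\xi\|_p\le1\}.\tag{5}$$

We show below that for $0\le\tau\le1$ the function $e(\tau,\cdot)$ has a unique minimizer $\beta(\tau)$. Let $\rho(\tau)$ be its minimum value. The functions $\beta$ and $\rho$ depend only on $p$.

*Theorem 1.* Let $\mathcal B$ be an $L_p$-normed RKBS with $1<p<\infty$, let $\mathcal C$ be convex, and let $\mathcal U\ne\varnothing$ be given by (1). Assume that $\mathcal N\ne\{0\}$ and, if $p\ne2$, that $\mathcal N$ splits.

(a) The unique minimizer of $\mathcal E$ over $\mathcal B$ and its error are

$$\hat f=\frac{\beta(\tau)}{\tau}\,f_0,\qquad \mathcal E(\hat f)=R\,\rho(\tau),\tag{6}$$

where $\hat f=0$ if $\tau=0$.

(b) The unique minimizer of $\mathcal E$ over $\bar{\mathcal D}$, and hence over $\bar{\mathcal U}$, is $f_0$. Its error is $\mathcal E(f_0)=R\,e(\tau,\tau)$.

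Without any assumption on $\mathcal N$, the two error formulas remain valid as upper bounds.

The next theorem evaluates $\beta$ and $\rho$. Given $0<\tau<1$ and $0<\theta<1$, let $\ell(\theta)$ be the unique positive root $\ell$ of

$$H(\theta,\ell):=\theta\,|\tau+(1-\theta)\ell|^p+(1-\theta)\,|\tau-\theta\ell|^p=1,$$

and put

$$Z(\theta)=\theta^{1-q}+(1-\theta)^{1-q},\qquad \gamma(\theta)=\frac{\theta^{q-1}}{\theta^{q-1}+(1-\theta)^{q-1}}.$$

*Theorem 2.* The functions $\beta$ and $\rho$ are continuous on $[0,1]$, with $\beta(0)=\rho(1)=0$ and $\beta(1)=\rho(0)=1$. For $0<\tau<1$,

$$\rho(\tau)=\max_{0<\theta<1}\ \ell(\theta)Z(\theta)^{-1/q},\qquad \beta(\tau)=\tau-\ell(\theta_*)\big(\theta_*-\gamma(\theta_*)\big),\tag{7}$$

where $\theta_*$ is any maximizer. If $p=2$, then $\beta(\tau)=\tau$ and $\rho(\tau)=\sqrt{1-\tau^2}$. If $p\ne2$, the number

$$\tau_p=\max_{0<\theta<1}\ \big(\theta^{2-q}-(1-\theta)^{2-q}\big)Z(\theta)^{-1/p}\tag{8}$$

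lies in $(0,1)$, and

$$\begin{aligned}&\beta(\tau)=0,&&\rho(\tau)=1&&\text{for }0\le\tau\le\tau_p,\\&0<\beta(\tau)<\tau,&&\rho(\tau)<1&&\text{for }\tau_p<\tau<1.\end{aligned}$$

Thus, for $p\ne2$ and under the hypotheses of Theorem 1, the minimum-norm function is never the unrestricted optimum when $0<\tau<1$. Moreover, the observations reduce the minimax error below $R$ if and only if $\|f_0\|>\tau_pR$.

*Proposition 1.* In each of the following cases, $\mathcal N$ is nonzero and splits.

(a) The measure $\mu\neq0$ is $\sigma$-finite and nonatomic, $T$ is onto, and $\mathcal O$ is finite.

(b) The set $\Omega\subset\mathbb R^d$ is nonempty, bounded and open, $p>d$, $\mathcal B=W_0^{1,p}(\Omega)$ with $T=\nabla$, and $\bar{\mathcal O}$ has Lebesgue measure zero.

Case (a) includes the Bessel potential spaces $H^{\sigma,p}(\mathbb R^d)$, $\sigma>d/p$, with $T=(I-\nabla^2)^{\sigma/2}$. It also includes $W^{m,p}[0,1]$ with zero initial conditions and $Tf=f^{(m)}$. In case (b) with exact data, $f_0$ is the $p$-harmonic interpolant.

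The proofs rest on three lemmas. The first applies the classical duality method for moment problems [9] to (5). Two-point extremal laws also occur in Móri's work on centered moments [10].

*Lemma 1.* Let $|\tau|<1$ and $b\in\mathbb R$.

(i) The supremum in (5) is attained by a two-valued $\xi$ with $\|\xi\|_p=1$.

(ii) If $b>0$, there are $\lambda\ge1$, $s\ge0$ and $c\in\mathbb R$ such that $\lambda-s\tau+c=e(\tau,b)^p$ and

$$Q(t):=\lambda|t|^p-st+c-|t-b|^p\ge0\qquad(t\in\mathbb R).\tag{9}$$

(iii) If $b>0$ and $p\ne2$, the maximizing law is unique, and every maximizing sequence converges to it in law.

*Proof.* Let $b>0$. On the convex set $\{(u,v):|u|^p\le v\}$, define

$$G(u,v)=\sup\{\mathbf E|\xi-b|^p:\mathbf E\xi=u,\ \mathbf E|\xi|^p\le v\}.$$

This function is finite, and it is concave because laws can be mixed. It therefore has an affine majorant $\lambda v-su+c$ that touches it at the interior point $(\tau,1)$. Constant random variables give (9), and letting $t\to\infty$ gives $\lambda\ge1$. From $Q(-1)\ge0$ we get

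$$\lambda+s+c\ge(1+b)^p\ge e(\tau,b)^p=\lambda-s\tau+c,$$

so $s\ge0$. This proves (ii).

Suppose also that $p\ne2$. If $\lambda=1$, then $Q(t)=pb\,(Jt)(1+o(1))-st+c$ as $|t|\to\infty$. This is eventually negative as $t\to-\infty$ if $p>2$ or $s=0$, and as $t\to+\infty$ otherwise. Hence $\lambda>1$.

The function $Q$ is $C^1$, and for $t\ne0,b$,

$$Q''(t)=p(p-1)\big(\lambda|t|^{p-2}-|t-b|^{p-2}\big).$$

This has the sign of $\lambda^{2/(p-2)}t^2-(t-b)^2$ if $p>2$, and of $\lambda^{2/(2-p)}(t-b)^2-t^2$ if $p<2$. In both cases the sign pattern is $+,-,+$. So $Q$ has at most two local minima, and therefore at most two zeros.

For a maximizing sequence $\xi_n$,

$$\mathbf EQ(\xi_n)+\lambda\big(1-\mathbf E|\xi_n|^p\big)=e(\tau,b)^p-\mathbf E|\xi_n-b|^p\to0,$$

and both terms on the left are nonnegative. The sequence is bounded in $L_p$, so it is tight, and any subsequential limit in law $\xi$ has $\mathbf E\xi=\tau$ and $\mathbf EQ(\xi)=0$. Outside a fixed bounded interval, $Q(t)\ge\frac12(\lambda-1)|t|^p$. The contribution of that region to $\mathbf E|\xi_n|^p$ thus tends to zero, and so $\mathbf E|\xi|^p=1$.

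It follows that $\xi$ is a maximizer. It is not constant, since $|\tau|<1$. Its values are therefore the two zeros of $Q$, and its mean determines its law. This proves (iii), and also (i) in this case.

If $p=2$ or $b=0$, a two-valued variable of norm one that is symmetric about $\tau$ is a maximizer. The case $b<0$ follows from $e(\tau,b)=e(-\tau,-b)$. ∎

Since the supremum is attained, $e(\tau,\cdot)^p$ is strictly convex for $|\tau|<1$. It tends to infinity with $|b|$, so $\beta(\tau)$ is well defined. For $0\le\tau<1$ and $b>0$, part (ii) applied at $(-\tau,b)$ gives

$$e(\tau,b)^p\le\lambda-s\tau+c\le\lambda+s\tau+c=e(-\tau,b)^p=e(\tau,-b)^p.$$

Hence $\beta(\tau)\ge0$. Also $e(\tau,0)=1$, the function $e(0,\cdot)$ is even, and $e(1,b)=|1-b|$. These facts give the endpoint values in Theorem 2.

In the next two lemmas, $R=1$ and $0<\tau<1$, so that $f_0=\tau a$.

*Lemma 2.* For every $b\ge0$, $\mathcal E(ba)\le e(\tau,b)$.

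*Proof.* The case $b=0$ is clear. For $b>0$, take $\lambda,s,c$ from Lemma 1. We claim that

$$|z-by|^p\le\lambda|z|^p-s\,Jy\cdot z+c|y|^p\qquad(y,z\in\mathbb R^k).\tag{10}$$

For $y=0$ this holds because $\lambda\ge1$. Otherwise we may assume $|y|=1$ by homogeneity, and (9) then gives (10) on the line $\mathbb Ry$. Let $F(z)$ be the left side of (10) minus the right side, and put $t=y\cdot z$.

If $p\ge2$, consider a sphere $|z|=r$. On it $|z-by|^p=(r^2-2bt+b^2)^{p/2}$, so $F$ is a convex function of $t\in[-r,r]$. If $p<2$, consider instead a sphere $|z-by|=r$. On it $|z|^p=(r^2+2bt-b^2)^{p/2}$, so $F$ is a convex function of $t\in[b-r,b+r]$. In both cases the endpoints correspond to points of $\mathbb Ry$, where $F\le0$. This proves (10).

For $f\in\mathcal U$, integrate (10) with $z=f$ and $y=a$. By (3),

$$\|f-ba\|^p\le\lambda\|f\|^p-s\langle Ja,f\rangle+c\le\lambda-s\tau+c=e(\tau,b)^p.\qquad∎$$

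For the lower bound, we copy the extremal random variable into $\mathcal B$ without changing the observations. A similar device is used to bound operator norms in [11].

*Lemma 3.* Under the hypotheses of Theorem 1, every $g\in\mathcal B$ satisfies $\mathcal E(g)\ge e(\tau,b)$, where $b=\langle Ja,g\rangle$.

*Proof.* By Hölder's inequality, $\|ta-g\|\ge|t-b|$ for all real $t$.

If $p=2$, choose a unit vector $h\in\mathcal N$. By (3), the functions $f_\pm=\tau a\pm\sqrt{1-\tau^2}\,h$ lie in $\bar{\mathcal U}$. The average of $\|f_\pm-g\|^2$ is

$$\|\tau a-g\|^2+1-\tau^2\ge1-2b\tau+b^2=e(\tau,b)^2.$$

Now let $p\ne2$, and let $\xi$ be the maximizer in Lemma 1(i). Write its values as $x=\tau+(1-\theta)\ell$ and $y=\tau-\theta\ell$, where $\ell>0$ and $x$ has probability $\theta$. Apply (4) with

$$u=a,\qquad \psi=|xa-g|^p-|ya-g|^p.$$

Let $v\in L_p$ equal $xa$ on $A$ and $ya$ elsewhere. The function $f=f_0+\ell h$ lies in $\bar{\mathcal D}$, and $\|f-v\|\le\ell\varepsilon$. By (3),

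$$\Big|\int_A|a|^p\,d\mu-\theta\Big|=\big|\langle Ja,(1_A-\theta)a-h\rangle\big|\le\varepsilon.$$

Hence $\|v\|$ and $\|f\|$ tend to $\|\xi\|_p=1$ as $\varepsilon\to0$. Furthermore,

$$\begin{aligned}\|v-g\|^p&=\theta\|xa-g\|^p+(1-\theta)\|ya-g\|^p+\int(1_A-\theta)\psi\,d\mu\\&\ge\theta|x-b|^p+(1-\theta)|y-b|^p-\varepsilon=e(\tau,b)^p-\varepsilon.\end{aligned}$$

Fix $r\in(0,1)$. The function $(1-r)f_0+rf$ has norm at most $(1-r)\tau+r\|f\|$, so it lies in $\bar{\mathcal U}$ for small $\varepsilon$. Its distance from $f$ is at most $(1-r)\ell(1+\varepsilon)$. Letting $\varepsilon\to0$ gives $\mathcal E(g)\ge e(\tau,b)-(1-r)\ell$. Now let $r\to1$. ∎

*Proof of Theorem 2.* Fix $0<\tau<1$. The *center* of a random variable $\xi\in L_p$ is the unique minimizer $m$ of $\|\xi-m\|_p$. It is characterized by $\mathbf EJ(\xi-m)=0$.

The two-valued variables with mean $\tau$ and norm one are the variables $\xi_\theta$ that equal $\tau+(1-\theta)\ell(\theta)$ with probability $\theta$ and $\tau-\theta\ell(\theta)$ otherwise. Solving the equation for the center of $\xi_\theta$ gives

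$$m=\tau-\ell(\theta)\big(\theta-\gamma(\theta)\big),\qquad\|\xi_\theta-m\|_p=\ell(\theta)Z(\theta)^{-1/q}.$$

For every $\theta$ we have $\|\xi_\theta-m\|_p\le\|\xi_\theta-\beta\|_p\le\rho$. Thus (7) will follow if some $\xi_\theta$ is *least favorable*, meaning that $\|\xi_\theta-m\|_p=\rho$. For $p=2$, the formula $e(\tau,b)^2=1-2b\tau+b^2$ gives $\beta$ and $\rho$ and shows that every $\xi_\theta$ is least favorable. Assume $p\ne2$ in Steps 1–3.

*Step 1: the threshold.* The two-valued variables with norm one and center zero are the variables $\zeta_\theta$ with values

$$\theta^{1-q}Z(\theta)^{-1/p}\quad\text{and}\quad-(1-\theta)^{1-q}Z(\theta)^{-1/p},$$

taken with probabilities $\theta$ and $1-\theta$. The mean of $\zeta_\theta$ is the expression maximized in (8). It is continuous, changes sign under $\theta\mapsto1-\theta$, and is not identically zero. It tends to zero at the endpoints, since $Z\to\infty$ there and $\theta^{2-q}Z^{-1/p}\le\theta^{1/q}$. So the maximum $\tau_p$ is positive and attained. It is less than one because $\zeta_\theta$ is not constant.

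If $\tau\le\tau_p$, some $\zeta_\theta$ has mean $\tau$. Then $e(\tau,b)\ge\|\zeta_\theta-b\|_p\ge1=e(\tau,0)$ for all $b$. Hence $\beta=0$, $\rho=1$, and $\zeta_\theta$ is least favorable.

Conversely, suppose $\beta=0$. For $b>0$, let $\eta_b$ denote the maximizer in (5). If $0<b<\tau$, then $\|\eta_b-b\|_p>1=\|\eta_b\|_p$, so the center $m$ of $\eta_b$ is less than $b$. The variable $(\eta_b-m)/\|\eta_b-m\|_p$ is one of the $\zeta_\theta$. Its mean is at least $\tau-b$, because $\|\eta_b-m\|_p\le1$. Letting $b\to0$ gives $\tau\le\tau_p$.

*Step 2: a least favorable variable above the threshold.* Let $\tau>\tau_p$. By Step 1, $\beta>0$, and so $\rho<e(\tau,0)=1$. For $b>0$,

$$\|\eta_b-b\|_p\ge\rho\ge\|\eta_b-\beta\|_p.$$

Convexity of $t\mapsto\mathbf E|\eta_b-t|^p$ therefore gives

$$(b-\beta)\,\mathbf EJ(\eta_b-b)\le0.\tag{11}$$

Also $\|\eta_b-\beta\|_p\ge\rho-|b-\beta|$, so Lemma 1(iii) shows that $\eta_b\to\eta_\beta$ in law as $b\to\beta$. The variables $J(\eta_b-b)$ are bounded in $L_q$, so their means converge. Letting $b\to\beta$ from both sides in (11) yields $\mathbf EJ(\eta_\beta-\beta)=0$. Thus $\eta_\beta$ is least favorable, and (7) is proved.

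*Step 3: strict shrinkage.* Put $\Psi(u)=|\tau+u|^p-|\tau-u|^p$ and $\varphi(u)=\Psi(u)/u$. The function $\Psi$ is $C^1$ with $\Psi(0)=0$, and $\Psi''(u)$ has the sign of $p-2$ for $0<u\ne\tau$. Hence $\varphi'$ is nonzero and has the sign of $p-2$ on $(0,\infty)$. Direct substitution gives

$$H(\theta,\ell)-H(1-\theta,\ell)=\theta(1-\theta)\ell\,\big[\varphi((1-\theta)\ell)-\varphi(\theta\ell)\big].\tag{12}$$

Since $H$ is $C^1$ and $\partial_\ell H>0$ for $\ell>0$, the function $\ell(\theta)$ is $C^1$. For $\theta<\frac12$, (12) shows that $\ell(1-\theta)-\ell(\theta)$ has the sign of $p-2$. Differentiating (12) gives

$$\partial_\theta H(\tfrac12,\ell)=-\tfrac14\ell^2\varphi'(\ell/2)\ne0,$$

so $\ell'(\frac12)\ne0$. Because $Z$ is smooth and symmetric about $\frac12$, we conclude that $\theta_*>\frac12$ if $p>2$ and $\theta_*<\frac12$ if $p<2$. In both cases $\gamma(\theta_*)<\theta_*$, and (7) gives $\beta<\tau$.

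*Step 4: continuity.* The function $e(\cdot,b)^p$ is concave and $e(\tau,\cdot)$ is 1-Lipschitz, so $e$ is continuous on $(-1,1)\times\mathbb R$. The minimizer $\beta$ is unique and lies in $[0,1]$. Hence $\beta$ and $\rho$ are continuous on $[0,1)$.

Every $\xi$ in (5) satisfies $\|\xi+1\|_p\ge1+\tau$, so uniform convexity gives $e(\tau,1)\to0$ as $\tau\to1$. Continuity at $1$ follows from $0\le\tau-\beta\le\rho\le e(\tau,1)$. ∎

*Proof of Theorem 1.* By scaling, take $R=1$. If $\tau=1$, then $\mathcal U=\{f_0\}$ and all assertions are clear. If $\tau=0$, then $\mathcal E(0)\le1$. In that case $\bar{\mathcal U}$ contains $\pm h$ for any unit vector $h\in\mathcal N$, so $\mathcal E(g)\ge1$ for all $g$.

Let $0<\tau<1$. Lemma 2 with $b=\beta(\tau)$ and with $b=\tau$ gives the two upper bounds, with no assumption on $\mathcal N$. Lemma 3 gives $\mathcal E(g)\ge\rho(\tau)$ for every $g\in\mathcal B$.

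If $g\in\bar{\mathcal D}$, then $\langle Ja,g\rangle\ge\tau\ge\beta(\tau)$ by (3) and Theorem 2. Since $e(\tau,\cdot)$ increases to the right of $\beta(\tau)$, Lemma 3 gives $\mathcal E(g)\ge e(\tau,\tau)$.

Finally, suppose $g_1\ne g_2$ have the same error $r>0$. By uniform convexity, $\|f-\frac12(g_1+g_2)\|$ is bounded by a number less than $r$, uniformly over $f\in\mathcal U$. So $\mathcal E$ has at most one minimizer on any convex set. ∎

*Proof of Proposition 1.* In both cases $\mathcal N$ is clearly nonzero.

(a) Represent the $N$ point evaluations as $\langle\phi_n,\cdot\rangle$ with $\phi_n\in L_q$. Lyapunov's theorem [12] states that a nonatomic measure with values in $\mathbb R^{N+1}$ has convex range. Apply it to the measure with density $(\phi_1\cdot u,\dots,\phi_N\cdot u,\psi)$, and choose a set $A$ whose measure is $\theta$ times that of $\Omega$. Then $h=(1_A-\theta)u$ lies in $\mathcal N$, and (4) holds with $\varepsilon=0$.

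(b) We use the usual sawtooth construction of oscillating gradients. Let $u=\nabla w$ with $w\in\mathcal B$. We need the fact that $\nabla w=0$ almost everywhere on $w^{-1}(E)$ for every Borel null set $E\subset\mathbb R$ [13, Theorem 6.19].

Let $\chi$ be a continuous 1-periodic function with slope $1-\theta$ on $[0,\theta)$ and slope $-\theta$ on $[\theta,1)$. Let $A_n$ be the set where the fractional part of $nw$ lies in $[0,\theta)$. Choose $\eta\in C_c^\infty(\Omega\setminus\bar{\mathcal O})$ with $0\le\eta\le1$ and $\|(1-\eta)u\|_p\le\varepsilon/2$. Then $h_n=\eta\,\chi(nw)/n$ lies in $\mathcal N$, and

$$\nabla h_n=\eta\,(1_{A_n}-\theta)u+\chi(nw)\nabla\eta/n.$$

This gives the first inequality of (4) for large $n$.

Since $\psi$ vanishes where $\nabla w=0$, the image of $\psi\,dx$ under $w$ has a density $\tilde\psi\in L_1(\mathbb R)$. Therefore

$$\int(1_{A_n}-\theta)\psi\,dx=\int\chi'(nt)\,\tilde\psi(t)\,dt\to0,$$

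because $\chi'$ is bounded, periodic and of mean zero. ∎

## III. Discussion

By Theorem 1, the nonconvex maximization in (2) never has to be carried out. One solves a single minimum-norm problem and rescales the result, using a function that can be tabulated once for each $p$.

To illustrate, take the setting of Proposition 1(a) with $\phi_1,\dots,\phi_N$ linearly independent. The three uncertainty classes studied in [1] are

$$\mathcal C=\{\mathbf x\in\mathbb R^N:\|\mathbf x-\mathbf y\|_r\le\Delta\},\qquad r=1,2,\infty.$$

Suppose $0\notin\mathcal C$, and let $r'$ be the exponent conjugate to $r$. Standard minimum-norm duality gives

$$\|f_0\|=\max\Big\{\mathbf h^T\mathbf y-\Delta\|\mathbf h\|_{r'}:\ \Big\|\sum_nh_n\phi_n\Big\|_q\le1\Big\}.$$

Indeed, Hölder's inequality bounds the objective by $\|f_0\|$. By (3), $Ja$ is a combination of the $\phi_n$ that attains this bound, and the equality case of Hölder's inequality shows that it is the only one. If $\hat{\mathbf h}$ solves this convex program in $N$ variables, then

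$$T\hat f=R\,\beta(\tau)\,|w|^{q-2}w,\qquad w=\sum_n\hat h_n\phi_n.$$

For $p=4$ the shrinkage rule is algebraic. Let $W>0$, $P=2W+3$ and $\kappa=2/(2W+1)$. Let $\zeta$ take as its values the two roots of $t^2+Pt-PW$, with probabilities chosen so that $\mathbf E\zeta^3=0$. The quadratic relation gives

$$\mathbf E\zeta=\frac{PW}{P+W},\qquad\mathbf E\zeta^2=W\,\mathbf E\zeta,\qquad\mathbf E\zeta^4=PW^2\,\mathbf E\zeta.$$

The polynomial $(1+\kappa)(1+t)^4-t^4-\kappa(t^2+Pt-PW)^2$ is affine in $t$. Hence, with $b=1/\|1+\zeta\|_4$, the variable $\xi=b(1+\zeta)$ attains $e(\tau,b)$ for $\tau=\mathbf E\xi$. Its center is $b$, so $\beta(\tau)=b$. Writing $D=(2W+1)^2(W^3+2W^2+3W+3)$, we obtain

$$\tau^4=\frac{(2W^2+6W+3)^4}{27(W+1)^3D},\qquad\frac{\beta}{\tau}=\frac{3(W+1)}{2W^2+6W+3},\qquad\rho^4=\frac{W^3(2W+3)^2}{D}.$$

The ratio $\beta/\tau$ decreases strictly from $1$ to $0$ as $W$ increases. So $W\mapsto\tau$ is injective, and its range is the interval $((4/27)^{1/4},1)$. Continuity of $\beta$ now gives

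$$\tau_4=(4/27)^{1/4}\approx0.620.$$

The shrinkage can be substantial even when the norm bound is nearly active. At $W=1$ we have $\tau\approx0.956$ and $\hat f=\frac6{11}f_0$.

### A. Stability and Relation to Other Methods

By Theorem 2, $\hat f$ is a continuous function of $f_0$ and $R$. It therefore depends continuously on the data whenever the minimum-norm function does.

The theorems also give the exact cost of using $f_0$ without shrinkage. Franchetti [14] (see also [10], [11]) showed that the best constant in $\|\xi-\mathbf E\xi\|_p\le C_p\|\xi\|_p$ is

$$C_p=\max_{0<\theta<1}\big(\theta^{p-1}+(1-\theta)^{p-1}\big)^{1/p}\big(\theta^{q-1}+(1-\theta)^{q-1}\big)^{1/q}.$$

It satisfies $C_p\le2^{|1-2/p|}$ and tends to $2$ as $p\to1$ or $p\to\infty$.

*Corollary 1.* Under the hypotheses of Theorem 1, $\mathcal E(f_0)\le C_p\,\mathcal E(\hat f)$. For fixed $\mathcal B$, $\mathcal O$ and $\mathcal C$ with $f_0\ne0$, no smaller constant is valid for all $R$.

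*Proof.* Applying Franchetti's inequality to $\xi-\beta(\tau)$ gives $e(\tau,\tau)\le C_p\rho(\tau)$. Sharpness is trivial if $C_p=1$. Otherwise $\sup_{0<\tau<1}e(\tau,\tau)=C_p$ by the definition of $C_p$, while $\rho\le1$. Varying $R$ produces every $\tau\in(0,1)$. ∎

For $p\ne2$, the splitting condition cannot simply be dropped. If the first coordinate in $\ell_p^2$ is observed exactly, then $\mathcal U$ is a segment and its center is $f_0$. The conclusion is nevertheless stable under discretization, provided that $f_0$ is spread over many more coordinates than there are observations.

*Proposition 2.* Let $T$ map $\mathcal B$ onto $\ell_p^n$, let $\mathcal O$ have $N\le n$ points, and let $0<\tau<1$. Let $\delta$ be the sum of the $N$ largest numbers $\nu_j=|a_j|^p$. Then the function $\hat f=\beta(\tau)f_0/\tau$ satisfies

$$\Big(1-\frac{\delta}{4\theta_*(1-\theta_*)}\Big)R\rho(\tau)\le\inf_{g\in\mathcal B}\mathcal E(g)\le\mathcal E(\hat f)\le R\rho(\tau).$$

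*Proof.* Only the first inequality is new. Take $R=1$, and let $\xi=\xi_{\theta_*}$ have values $x>y$, with $\ell=x-y$. The variable $J(\xi-\beta)/\rho^{p-1}$ has mean zero and $L_q$ norm one, and its product with $\xi$ has mean $\rho$. It therefore equals $\kappa(\xi-\tau)$ with $\kappa=\rho/(\theta_*(1-\theta_*)\ell^2)$.

Consider the polytope

$$\mathcal P=\{t\in[y,x]^n:\ ((t_j-\tau)a_j)_j\in\mathcal N\}.$$

For $t\in\mathcal P$, (3) gives $\sum\nu_jt_j=\tau$. Bounding a convex function $\Phi$ by its chord on $[y,x]$ then gives $\sum\nu_j\Phi(t_j)\le\mathbf E\Phi(\xi)$. Consequently $f=(t_ja_j)_j$ lies in $\bar{\mathcal U}$, and $w=(\kappa(t_j-\tau)Ja_j)_j$ satisfies $\|w\|_q\le1$.

Given $g$, the quantity $\langle w,g\rangle$ is affine in $t$ and vanishes at $(\tau,\dots,\tau)\in\mathcal P$. It is thus nonpositive at some vertex. Since $\mathcal P$ is a box cut by $N$ equations, at most $N$ coordinates of that vertex lie strictly between $y$ and $x$. At that vertex,

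$$\|f-g\|\ge\langle w,f\rangle=\kappa\sum_j\nu_j(t_j-\tau)^2=\rho-\kappa\sum_j\nu_j(x-t_j)(t_j-y)\ge\rho-\frac{\kappa\ell^2\delta}{4}.\qquad∎$$

## IV. Conclusion

The Hilbert space theorem of [1] is the case $p=2$ of an exact solution that holds for all $1<p<\infty$, subject to the splitting condition when $p\ne2$. The minimum-norm function gives the direction of the minimax reconstruction, and a two-point moment problem gives its length and its error. The independence from the norm bound found in [1] persists for reconstructions that must fit the observations. For unrestricted reconstructions it is special to $p=2$: for every other exponent the solution is zero once $R\ge\|f_0\|/\tau_p$.

The results use the same norm for the prior bound and for the error. For $p\neq2$ they do not identify the exact center in general subspaces of $L_p$, such as Sobolev spaces whose norm combines derivatives of several orders. In those spaces Theorem 1 supplies upper bounds only.
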